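# Trajectory-wise Welfare for Linear Bandits: Learning Takes $d^2$ Rounds, but Only $d$ Need Be Worthless

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fairness along the realized trajectory of a $d$-dimensional linear bandit with rewards in $[0,1]$ and an arbitrary compact arm set. The Nash welfare and the negative power means of a trajectory are governed by its worst rounds. The basic question is therefore how many rounds a learner must spend on nearly worthless arms. Learning takes order $d^2$ rounds, and existing guarantees allow all of them to be worthless. We show that order $d$ is the truth, up to logarithmic factors.

A single algorithm ensures, with high probability and for all $x\in[0,1)$, that at most $\widetilde O\big((d+d^2x)/(\mu^\star(1-x)^2)\big)$ rounds have mean reward at most $x$ times the optimum $\mu^\star$. Consequently, if every arm has mean at least $\lambda\mu^\star$, the minimax trajectory-wise $p$-mean regret is
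$$\widetilde\Theta\Big(\min\Big\{1,\ \frac d{\sqrt T}+\frac dT\cdot\frac{1-\lambda^p}{p}\Big\}\Big).$$
This holds for $p\in[-1,1]$ and $\lambda\le1/2$, and for every fixed $p<-1$ when $\lambda\le 1/d$. Nash regret is the case $p=0$. The algorithm knows neither $p$ nor $\lambda$. It is not computationally efficient.

## 1 Introduction

In a stochastic linear bandit, a learner picks an arm $a_t$ from a known set $\mathcal A\subset\mathbb R^d$ in each of $T$ rounds. It receives a random reward with mean $\mu_t=\langle a_t,\theta^\star\rangle$, where $\theta^\star$ is unknown. Average regret compares the arithmetic mean of $\mu_1,\dots,\mu_T$ with the best mean $\mu^\star$.

When each round serves a different person, the arithmetic mean hides how the cost of learning is shared. Barman et al. (2023) replaced it by the geometric mean, and Krishna et al. (2025) by the power mean $M_p$. Both aggregate the expectations $\mathbb E\mu_t$, so a worthless treatment in one run can be offset by a good one in a run that never takes place.

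Ghosh (2026) instead studies the geometric mean of the realized trajectory. For $k$ arms with means at least $\mu_{\min}$, that paper proves regret $\widetilde O\big(\sqrt{k/T}+k\log(1/\mu_{\min})/T\big)$. It shows that some positivity floor is necessary and asks what happens in linear and other structured bandits.

The linear case raises a new issue. With $k$ arms and constant $\mu^\star$, the time needed to learn and the number of unavoidable worthless pulls are both about $k$. In dimension $d$, learning needs about $d^2$ rounds, while the obvious lower bound on worthless pulls is $d$. The number of such pulls sets the price of the floor for every power mean, and we determine it.

### 1.1 Summary of Contributions

Write $\lambda=\mu_{\min}/\mu^\star$ and $\phi_p(\lambda)=\int_\lambda^1u^{p-1}du$. Thus $\phi_0(\lambda)=\log(1/\lambda)$, and $\phi_p(\lambda)=(1-\lambda^p)/p$ otherwise.

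| | Arms | Trajectory-wise | Regret, up to logarithms |
|---|---|---|---|
| Sawarni et al. (2023), $p=0$ | linear | no | $d^{5/4}/\sqrt T$ |
| Sarkar et al. (2026a), $p\le0$ | linear | no | $d^{1-p/2}/\sqrt T$ |
| Ghosh (2026), $p=0$ | $k$ | yes | $\sqrt{k/T}+k\log(1/\mu_{\min})/T$ |
| Fixed design, then elimination | linear | yes | $d/\sqrt T+d^2\phi_p(\lambda)/T$ |
| This paper, $p\ge-1$ or $\lambda\le1/d$ | linear | yes | $d/\sqrt T+d\,\phi_p(\lambda)/T$ |

- *A bound on the whole reward distribution:* Theorem 5.1 bounds the number of rounds below every reward level at once. It needs no floor and no convexity of $\mathcal A$. Arms of mean zero are pulled $\widetilde O(d/\mu^\star)$ times, which is optimal.
- *All power means at once:* The same run satisfies high probability and expected regret bounds for every $p\le1$ (Theorem 5.2).
- *Matching lower bounds:* These rates are minimax optimal up to logarithms, except possibly when both $p<-1$ and $\lambda>1/d$ (Corollary 5.4).

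### 1.2 Technical Novelty

A fixed design has at least $d$ arms, and with about $d$ arms each mean must be estimated to accuracy $d^{-1/2}$. Telling a mean of $0$ from a mean of $d^{-1/2}$ takes $\sqrt d$ pulls. So even if we stop each design arm as early as possible, we can spend $d^{3/2}$ pulls on worthless arms. To reach $d$, we must avoid most worthless arms without identifying them.

- *Selection removes variance.* We tilt a distribution over arms toward its recent successes. Its mean reward grows at a rate given by the spread of the means within it. Mean reward is bounded, so the spread is usually small. A distribution with small spread and a sizeable mean rarely produces a worthless arm.
- *Designs that survive tilting.* Selection might collapse a design onto a few directions. We build designs from *stable* distributions, whose covariance barely changes under any moderate tilt.
- *Nonnegativity controls heavy tails.* Bernoulli data measure Hellinger distance, whereas a design controls Euclidean distance. A third-moment inequality shows that the directions in which these disagree have small metric entropy.

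### 1.3 Motivating Applications

*Combination therapies:* An arm is a combination of $d$ components, and its mean is a response probability. There may be exponentially many combinations, and they cannot be blended. Theorem 5.1 limits the number of patients in the actual trial who receive an ineffective one.

*Multiplicative growth:* Suppose that each round multiplies a stock by a factor proportional to $\mu_t$. Growth is then the trajectory's geometric mean, and a few tiny factors can dominate the loss.

## 2 Other Related Work

*Welfare in bandits:* Sawarni et al. (2023) and Sarkar et al. (2026a) protect $\mathbb E\mu_t$ in linear bandits by mixing exploration with a distribution obtained from the John ellipsoid. Sarkar et al. (2026b) obtain tight $p$-mean rates for $k$ arms by mixing with a safe anchor. Mixing does not protect the realized trajectory.

*Counting bad rounds:* Uniform-PAC bounds (He et al., 2021) allow $\widetilde O(d^2/\varepsilon^2)$ rounds with gap $\varepsilon$. Variance-aware algorithms (Zhao et al., 2023) have cumulative regret $\widetilde O\big(d(\sum_t\sigma_t^2)^{1/2}+d\big)$. The variance is also supplied by the arms of positive mean, so this does not give fewer than $d^2$ worthless pulls.

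*Sources of our tools:* The two-phase layout and the reduction to an additive loss follow Barman et al. (2023) and Ghosh (2026). Our stable decomposition is a relative of the pinning lemma and its extensions (Eldan, 2018; El Alaoui and Montanari, 2021; Anderson et al., 2026). It uses von Neumann entropy as a potential, as do Brandão and Harrow (2013), and a convex envelope argument as in Anantharam et al. (2013). Selection is modeled on Fisher's (1930) fundamental theorem and on reward-weighted updates (Dayan and Hinton, 1997). We also use the square-root posterior martingale of Walker (2004), chaining, the perceptron argument, and minimax duality as in Bubeck et al. (2015).

## 3 Problem Formulation

The arm set $\mathcal A$ is compact and spans $\mathbb R^d$, with $d\ge2$. Write $\theta(a)=\langle a,\theta\rangle$. Each pull of $a$ gives an independent reward in $[0,1]$ with mean $\theta^\star(a)$. We assume $\mu^\star=\max_a\theta^\star(a)>0$ and let $\lambda=\min_a\theta^\star(a)/\mu^\star$. Define
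$$N_T(x)=\#\{t\le T:\mu_t\le x\mu^\star\}.$$
For $p\le1$, the realized and expected trajectory-wise regrets are
$$\widehat{\mathrm R}^p_T=\mu^\star-\Big(\frac1T\sum_{t}\mu_t^p\Big)^{1/p},\qquad \widetilde{\mathrm R}^p_T=\mathbb E\,\widehat{\mathrm R}^p_T .$$
At $p=0$ we use the geometric mean, which gives the two Nash regrets of Ghosh (2026).

For a confidence level $\delta\in(0,1)$, set $\ell=\lceil\log(dT/\delta)\rceil+\ell_0$ and $L=\ell^3$, where $\ell_0$ is a large absolute integer. The letters $c,C$ and the notation $O(\cdot)$ denote absolute constants.

We use the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Chapter 21). It gives, for any compact arm set, a *G-optimal design*: a distribution on at most $d^2$ arms whose second moment matrix $V$ satisfies $a^\top V^{-1}a\le d$ for all arms $a$. The inverse is taken on the span of the set.

## 4 Algorithm

The main ingredient is an estimator that is charged more for pulling worse arms. Define the *cost* of a pull with mean $m$ as
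$$\psi(m)=\frac1{1+dm}.$$

**Proposition 4.1.** *There is a procedure `Estimate` with the following property. On every linear bandit on $\mathcal A$ with Bernoulli rewards, with probability at least $1-e^{-4\ell}$, it has total cost at most $d\ell^C$ and returns a continuous function that is within $1/50$ of the mean of every arm.*

To adapt to $\mu^\star$ we pull in blocks. A *$U$-block* pulls one arm $\lceil L/U\rceil$ times, computes the average reward $\bar X$, and reports a Bernoulli bit with parameter $\min\{1,\bar X/(2U)\}$. If $\mu^\star\le U$, this bit has mean almost exactly $\theta^\star(a)/(2U)$.

**Algorithm 1** (stopped after $T$ rounds).

*Phase 1 (Low-cost exploration).* Start with $U=1$.

1. Run `Estimate` on $U$-blocks. Let $\widehat\mu$ be $2U$ times its output.
2. If $\max\widehat\mu\le0.45U$, halve $U$ and return to step 1.
3. Keep the arms with $\widehat\mu(a)\ge\max\widehat\mu-0.08U$.

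*Phase 2 (Elimination).* For $i=1,2,\dots$:

4. Take a G-optimal design $\pi$ of the remaining arms. Play $\lceil\pi(a)Ld^24^i\rceil$ $U$-blocks of each arm $a$ in its support.
5. Fit the reported bits by least squares. Keep the arms whose fitted value is within $2^{1-i}$ of the largest.

Phase 2 is standard. The procedure `Estimate` is outlined in Section 6 and constructed in Appendix A.

## 5 Main Results

**Theorem 5.1 (Number of badly served rounds).** *With probability at least $1-\delta$, Algorithm 1 satisfies, for all $x\in[0,1)$,*
$$N_T(x)\le\ell^C\,\frac{d+d^2x}{\mu^\star(1-x)^2}.$$

*Remark (No floor).* Arms of mean zero are allowed, and $\ell$ depends on neither $\mu_{\min}$ nor the number of arms.

**Theorem 5.2 (High probability and expected regret).** *On the same event, for all $p\le1$,*
$$\widehat{\mathrm R}^p_T\le2^{-p}\ell^C\left(d\sqrt{\frac{\mu^\star}T}+\frac{d\,\phi_p(\lambda)+d^2\phi_{p+1}(\lambda)}T\right).$$
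*If $\delta=1/(2T)$, then $\widetilde{\mathrm R}^p_T$ is at most this bound plus $1/T$.*

**Theorem 5.3 (Lower bounds).** *Fix any algorithm.*

1. *For $d\ge8$ and $\mu^\star\in(0,1]$, some instance with optimum $\mu^\star$ has $N_T(0)\ge\frac12\min\{T,\lfloor d/(8\mu^\star)\rfloor\}$ with probability at least $1/2$.*
2. *For $p\le1$ and $\lambda\in(0,1/2]$, some instance with all means at least $\lambda\mu^\star$ has*
$$\widetilde{\mathrm R}^p_T\ge c_p\min\Big\{1,\ \frac d{\sqrt T}+\frac{d\,\phi_p(\lambda)}T\Big\},$$
*where $c_p>0$ depends only on $p$.*

**Corollary 5.4 (Minimax rate).** *If $p\ge-1$ or $\lambda\le1/d$, the second lower bound is attained up to a factor $C_p\log^C(dT)$.*

*Remark (When the floor is free).* For $T\ge d^2$, trajectory-wise Nash regret matches average regret up to logarithms even for a floor as small as $\lambda=e^{-\sqrt T}$. For the harmonic mean the threshold is $\lambda=T^{-1/2}$. Neither threshold depends on the dimension.

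## 6 Proof Sketch

The work lies in Proposition 4.1. We use dyadic *scales* $R\le d$. At scale $R$, arms are described by about $R$ bits.

*Step 1: Selection (Lemma A.3).* We take about $d/R$ distributions over arms and tilt each by relative entropy $\widetilde O(R)$. Afterwards the square root of the mean reward has variance $\widetilde O(1/R)$ within a typical one. All the distributions share one $d$-dimensional tilt parameter, so the total cost is $\widetilde O(d)$.

*Step 2: Design (Lemma A.4).* We apply Step 1 to stable distributions chosen by a log-determinant program. After polylogarithmically many applications, the tilted covariances define a norm in which $\mathcal A$ splits into $e^{\widetilde O(R)}$ small cells.

*Step 3: Entropy (Lemma A.5).* The parameter errors that this design detects only slowly can be covered by $e^{R/\nu^2}$ balls of radius $\nu$.

*Step 4: Estimation (Lemma A.6).* Given a prior, we sample from the designs with intensity proportional to the predicted reward. By Steps 2 and 3, each arm has a proxy with a short description that agrees with it on all slowly detected errors. Chaining the proxies across scales shows that the average posterior mean is accurate on every arm.

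*Step 5: Combine.* The minimax theorem removes the prior. Random audits give the high probability bound on the cost.

## 7 Conclusion and Open Problems

A linear bandit can be learned with only $\widetilde O(d/\mu^\star)$ worthless rounds, and this fixes the price of trajectory-wise fairness over a wide range of power means. The result is information-theoretic. The algorithm solves a very large finite game and the exponent of the logarithm is large, so we report no simulations.

Is there an efficient algorithm? Can the term $d^2x$ be reduced for $1/d\ll x\ll1$? This matters for the remaining case $p<-1$, $\lambda>1/d$. Finally, our proof uses that a small mean implies a small variance. How many worthless pulls are needed under Gaussian noise?

## A Proof of Proposition 4.1

### A.1 Setup and Useful Lemmas

Choose coordinates in which a G-optimal design $\pi_0$ has $\mathbb E_{\pi_0}aa^\top=I/d$, so that $|a|\le1$ on $\mathcal A$. Until Section A.6, $\mathcal A$ is finite with $\log|\mathcal A|\le d\ell$. Let
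$$\Theta=\{\theta:0\le\theta(a)\le1\text{ for all }a\in\mathcal A\}.$$
Its Euclidean diameter is at most $\sqrt d$. The true parameter is $\theta\in\Theta$. For a function $g$ and a distribution $q$ on arms, write $g(q)=\mathbb E_qg$.

A *scale* is a power of two $R\in[L^8,d]$. There may be none. At scale $R$ put
$$\epsilon=L^8/R,\qquad J=\lceil d/R\rceil,\qquad f=\epsilon+(1-\epsilon)\theta,\qquad\mathcal D(q)=\operatorname{Var}_q\sqrt f .$$
Then $d\le JR\le2d$, $\max\{\epsilon,\theta\}\le f\le1$, and $f\psi(\theta)\le2\epsilon$. One pull of $a$ simulates a coin with heads probability $f(a)$.

To *measure* a distribution $q$, or a single arm, toss such coins on independent draws from $q$ until $L$ heads appear. Return $L$ divided by the number of tosses. This takes $L/f(q)$ pulls in expectation. By the Chernoff bound, the result is within a factor $2$ of $f(q)$ except with probability $2e^{-cL}$.

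We make at most $e^{O(\ell)}$ measurements. We therefore analyze an idealized process in which an inaccurate result is replaced by $f(q)$. All posteriors refer to this process, and the learner stops if it sees a history that is impossible there. The real and idealized processes agree except with probability $e^{-\ell}$.

We twice use the inequality
$$\log(1/z)\le(1+\log(1/z_0))(1-z)\qquad(0<z_0\le z\le1),\tag{1}$$
which follows from $z\log(1/z)\le1-z$.

**Definition.** Let $q$ be a finitely supported distribution on $\mathbb R^d$ with covariance $\Sigma$, whose support has diameter at most $1/2$. For $q'\ll q$, let $\Sigma'$ be its covariance, $e$ the difference of the two means, and $X=\Sigma'+ee^\top$. We call $q$ *$r$-stable* if, for all such $q'$ and all symmetric $M$ with $\|M\|_{\rm op}\le1$,
$$\operatorname{tr}(M(X-\Sigma))+|e|^2\le\operatorname{tr}(\Sigma M^2)+\mathrm{KL}(q'\|q)/r.\tag{2}$$
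An invertible linear contraction $P$ preserves stability, as one sees by applying (2) to $P^\top MP$.

**Lemma A.1.** *Let $r>0$. Every finitely supported $\pi$ whose support has diameter at most $1/2$ is a finite mixture of $r$-stable distributions $q$ with $\mathbb E\,\mathrm{KL}(q\|\pi)\le r\ell$. If $q$ is $r$-stable and $v$ is a centered draw from $q$, then:*

- *(a) $\|\Sigma'-\Sigma\|_1\le2\sqrt{\mathrm{KL}(q'\|q)/r}$ in trace norm.*
- *(b) $\log\mathbb E\exp\big(r(v^\top Mv-\operatorname{tr}M\Sigma)\big)\le r\operatorname{tr}(\Sigma M^2)$ whenever $\|M\|_{\rm op}\le1$.*
- *(c) $\operatorname{Var}(v^\top Mv)\le\frac2r\operatorname{tr}(\Sigma M^2)$ for all symmetric $M$, and $\Sigma\preceq I/(2r)$.*

*Proof.* Let $S(\Sigma)=\operatorname{tr}(\Sigma-\Sigma\log\Sigma)$. It lies in $[0,\ell]$ when $\operatorname{tr}\Sigma\le1/4$. Put $F(q)=rS(\operatorname{Cov}q)+\mathrm{KL}(q\|\pi)$. By compactness and Carathéodory's theorem, some finite mixture representation of $\pi$ minimizes $\mathbb EF(q)$. It satisfies $\mathbb E\,\mathrm{KL}(q\|\pi)\le F(\pi)\le r\ell$.

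Fix a component $q$ and $q'\ll q$. For small $\eta$ we can split $q=\eta q'+(1-\eta)q''$, and this cannot lower $\mathbb EF$. The function $F$ is smooth among distributions with the same support as $q$. Letting $\eta\to0$ gives $F(q')\ge F(q)+dF_q(q'-q)$. The derivative of the covariance in this direction is $X-\Sigma$. Working on the range of $\Sigma$, we obtain
$$\mathrm{KL}(q'\|q)/r\ge D(X\|\Sigma)+S(X)-S(\Sigma'),$$
where $D(X\|Y)=\operatorname{tr}(X\log X-X\log Y-X+Y)$.

We have $\Sigma'\preceq X\preceq I/4$, and $x-x\log x$ has slope at least $1$ on $[0,1/4]$. Hence $S(X)-S(\Sigma')\ge|e|^2$. Klein's inequality $D(X\|e^{\log\Sigma+M})\ge0$ and the Golden–Thompson inequality $\operatorname{tr}e^{\log\Sigma+M}\le\operatorname{tr}(\Sigma e^M)$ give
$$\operatorname{tr}(MX)\le D(X\|\Sigma)+\operatorname{tr}(\Sigma(e^M-I)).$$
Since $e^M\preceq I+M+M^2$, (2) follows. Compressing a general $M$ to the range of $\Sigma$ only decreases $\operatorname{tr}(\Sigma M^2)$.

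For (a), let $t=\sqrt{\mathrm{KL}/r}$. Take $M=t\operatorname{sign}(X-\Sigma)$ if $t\le1$; the claim is trivial otherwise. Part (b) follows from (2) and the Gibbs variational formula. Expanding (b) to second order at $M=0$ gives the variance bound. For the last claim take $M=0$ and $q'=(1+t\langle u,v\rangle)q$, with $u$ an eigenvector of $\Sigma$, and let $t\to0$. ∎

**Lemma A.2.** *If $\mathcal S$ is $\nu$-separated, $|\mathcal S|\ge2$, and $\mathrm{KL}(q\|\mathrm{Unif}\,\mathcal S)\le0.4\log|\mathcal S|$, then $\operatorname{tr}\operatorname{Cov}q\ge\nu^2/20$.*

*Proof.* An atom of mass at least $0.9$ would force $\mathrm{KL}\ge0.9\log|\mathcal S|-0.33>0.4\log|\mathcal S|$. So two independent draws differ with probability at least $0.1$. The trace is half their mean squared distance. ∎

### A.2 Selection

**Lemma A.3.** *Fix a scale $R$ and distributions $\pi_1,\dots,\pi_J$ on $\mathcal A$. A procedure of expected cost $dL^{O(1)}$ returns distributions $q_j\ll\pi_j$, some of them marked void. For every $\theta\in\Theta$ and a uniformly random $j$,*
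$$\Pr(j\text{ void})=O(1/L),\qquad\mathbb E\,\mathrm{KL}(q_j\|\pi_j)\le RL^3,\qquad\mathbb E\big[\mathbf 1_{j\text{ not void}}\,\mathcal D(q_j)\big]=O(L^4/R).$$

*Proof.* Let $\mathcal F=\epsilon+(1-\epsilon)\Theta$, a compact convex set of functions containing $f$. Write $\|g\|_j=(\mathbb E_{\pi_j}g^R)^{1/R}$.

**One run.** We maintain concave functions $V_j:\mathcal F\to(0,1]$ and numbers $v_j\le1$ within a factor $2$ of $V_j(f)$. Initially $V_j(g)=g(\pi_j)$, and $v_j$ is obtained by measuring $\pi_j$. A run has $n=\lceil Rd/L^3\rceil$ steps of the following form.

1. Choose $h\in\mathcal F$ minimizing $\sum_j(\|h\|_j-V_j(h))$. Set
$$q_j=\pi_j\cdot(h/\|h\|_j)^R,\qquad\beta_j=\min\{1,\|h\|_j/h\},\qquad\rho_j=\max\{v_j,1/R\}.$$
2. Draw $j$ uniformly and $a\sim q_j$. With probability $\rho_j\beta_j(a)$, toss the coin of $a$.
3. On heads, measure $a$ to get $\hat f$. With $\gamma=1/(R\rho_j)\in[1/R,1]$, update
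$$V_j(g)\leftarrow(1-\gamma)V_j(g)+\gamma\min\{\beta_j(a)g(a),16\rho_j\}.$$
Update $v_j$ by the same rule with $\hat f$ in place of $g(a)$.

These updates preserve the stated properties. Abbreviate $V_j=V_j(f)$ and $s_j=\beta_jf\in[\epsilon^2,1]$. Define
$$\mathcal E=\frac1J\sum_j\mathbb E_{q_j}\big(\sqrt{s_j}-\sqrt{V_j}\big)^2,\qquad W=\max_{\text{steps}}\ \max_{g\in\mathcal F}\sum_j\big(V_j(g)-\|g\|_j\big).$$

**The functions $V_j$ do not overfit.** We claim that
$$\mathbb EW\le O(JL^2/R).\tag{3}$$
The value $V_j(g)$ is a convex combination of $g(\pi_j)\le\|g\|_j$ and one term for each head in group $j$. Heads older than the last $RL$ have total weight at most $e^{-L}$. For a head at $a$, put $x=\beta_j(a)g(a)/\|g\|_j$, using $\beta_j$ and $\rho_j$ from the step at which it occurred. Its term has weight at most $1/(R\rho_j)$. The term exceeds $\|g\|_j$ by at most $16\rho_j(1-1/x)_+\le16\rho_j\log_+x$. Hence
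$$\sum_j\big(V_j(g)-\|g\|_j\big)\le Je^{-L}+\frac{16}{R^2}Z,\qquad Z=\sum\log\max\{1,x^R\},$$
where the last sum runs over the last $RL$ heads of every group.

Fix $g$ and, for each group, a window of $RL$ consecutive head indices. By construction $\mathbb E_{q_j}x^R\le1$. Given the past and a head in group $j$, the arm has law $q_js_j/s_j(q_j)\le R^2q_j$. So the conditional mean of $\max\{1,x^R\}$ is at most $2R^2$, and $\mathbb Ee^Z\le(2R^2)^{JRL}$ for these windows.

There are at most $(n+1)^J$ choices of windows. The set $\mathcal F$ has a $1/R$-net of size $(3R)^d$ in the sup norm, and both $V_j(\cdot)$ and $\|\cdot\|_j$ are $1$-Lipschitz in that norm. The expected maximum of $Z$ over windows and net points is therefore $O(dL\ell)$. Passing to the net costs $2J/R$. This proves (3).

**Drift.** First-order optimality of $h$ in the direction $f-h$, together with concavity of $V_j(\cdot)$, gives
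$$\sum_j\Big(\mathbb E_{q_j}\big[f\,\|h\|_j/h\big]-\|h\|_j\Big)\ge\sum_j\big(V_j(f)-V_j(h)\big).$$
Replacing $\|h\|_j/h$ by $\beta_j$ loses at most $\max_{u\ge1}(u-1)u^{-R}\le1/R$ per group. Thus
$$\sum_j\big(s_j(q_j)-V_j\big)\ge-W-J/R.$$

A head at $(j,a)$ has probability $\rho_jq_j(a)s_j(a)/J$. Since $16\rho_j\ge8V_j$, concavity of the logarithm shows that it changes $\log V_j$ by at least $\gamma\log\min\{u,8\}$, where $u=s_j(a)/V_j$. For all $u>0$,
$$u\log\min\{u,8\}\ge2u-2\sqrt u=(u-1)+(\sqrt u-1)^2 .$$
As $\rho_j\gamma=1/R$, the expected change of $\sum_j\log V_j$ in one step is at least
$$\frac1R\big(\mathbb E\mathcal E-O(L^2/R)\big).$$
This sum starts above $-J\ell$ and never exceeds $0$. Consequently, at a uniformly random step,
$$\mathbb E\mathcal E=O(L^4/R),\qquad\mathbb E\,\frac1J\sum_j\log V_j\ge\frac1J\sum_j\log f(\pi_j)-O(1/L).\tag{4}$$
The run outputs $q_j$ and $\beta_j$ from such a step.

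**Cost.** Each toss in step 2 leads to $L$ further pulls of the same arm in expectation. Also
$$\rho_j\le2V_j+1/R\le4f+4\big(\sqrt{s_j}-\sqrt{V_j}\big)^2+1/R.$$
A step therefore has expected cost $O(L(\epsilon+\mathcal E))$. The initial measurements take at most $2d$ pulls in expectation. By (4), a run has expected cost $dL^{O(1)}$.

**Removing the discount $\beta_j$.** We have, pointwise,
$$\log(f/V_j)\ge\mathbf 1\{\beta_j<1/e\}-2(1+\ell)\sqrt{e/\epsilon}\,\big|\sqrt{s_j}-\sqrt{V_j}\big|.$$
Indeed, if $V_j\le\epsilon/e$, the left side is at least $1$. Otherwise write it as $\log(1/\beta_j)+2\log\sqrt{s_j/V_j}$ and use (1) with $z_0=\epsilon$.

Let $P$ be the expectation of $\frac1J\sum_jq_j(\beta_j<1/e)$. By (4), Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\,\frac1J\sum_j\log f(q_j)\ge\frac1J\sum_j\log f(\pi_j)+P-O(1/L).$$
Now chain runs, using the outputs of each as the inputs of the next. Choose the number of runs uniformly from $\{1,\dots,L^2\}$. Since $\log f\in[-\ell,0]$, telescoping shows that the last run has $P=O(1/L)$ on average. Each run multiplies densities by at most $e^{R\ell}$, so its outputs are within relative entropy $R\ell L^2$ of the original inputs.

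Finally, partition the arms by the value of $\beta_j$. Use one class $\{\beta_j<1/e\}$, and $R$ classes on each of which $\beta_j$ varies by a factor at most $e^{1/R}$. Draw a class according to $q_j$ and condition on it. Mark $j$ void if the first class is drawn. This adds at most $\log(R+1)$ to the expected relative entropy. On any other class, $\sqrt{s_j}$ is within $1/R$ of $\sqrt{\beta f}$ for a constant $\beta\ge1/e$. The conditional variance of $\sqrt f$ is then at most $2e\,\mathbb E[(\sqrt{s_j}-\sqrt{V_j})^2\mid\text{class}]+2e/R^2$. Now apply (4). ∎

### A.3 The Design

Write $\|v\|_H^2=v^\top Hv$.

**Lemma A.4.** *For each scale $R$, there is a procedure of expected cost $dL^{O(1)}$ that declares failure with probability at most $e^{-\ell}$. Otherwise it returns at most $4\ell^2d/R$ distributions $q_j$, called pieces, and numbers $\sigma_j\in(0,1]$. With*
$$H=16^{1-\ell}I+10^4R\sum_j\sigma_j^2\operatorname{Cov}q_j,$$
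*the following hold.*

- *(a) The law of $\sigma_jH^{-1/2}a$ under $q_j$ is $R$-stable.*
- *(b) $\mathcal A$ splits into at most $e^{RL^6}$ cells of $\|\cdot\|_{H^{-1}}$-diameter at most $1/2$.*
- *(c) $\mathbb E\sum_j\mathcal D(q_j)\le dL^5/R^2$.*

*Proof.* Start with $H=16I$ and a single cell. We perform $2\ell$ stages. Each stage enlarges $H$, splits the cells until their diameters are at most $1/4$, and then divides $H$ by $4$.

Within a stage, use coordinates in which $H=I$ at its start. For each nonempty subset $\mathcal S$ of a cell, Lemma A.1 gives an $RL^5$-stable $\pi_{\mathcal S}$ with $\mathrm{KL}(\pi_{\mathcal S}\|\mathrm{Unif}\,\mathcal S)\le RL^5\ell$. Let $\Sigma_{\mathcal S}$ be its covariance.

In iteration $i=0,\dots,\ell$, put $\alpha_i=10^{-4}(1+i/\ell)$. Choose weights $w_{\mathcal S}\ge0$, with sum $|w|$, to maximize
$$\log\det\widetilde H-\alpha_i|w|,\qquad\widetilde H=H+\sum_{\mathcal S}w_{\mathcal S}\Sigma_{\mathcal S}.$$
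Optimality gives $\operatorname{tr}(\widetilde H^{-1}\Sigma_{\mathcal S})\le\alpha_i$, with equality when $w_{\mathcal S}>0$. In particular $|w|\le10^4d$.

If $i<\ell$ and $w\ne0$, draw $J$ sets independently from $w/|w|$ and apply Lemma A.3 to their distributions $\pi_{\mathcal S}$. Discard the void outputs. Replace each other output by a random $R$-stable component $q_j$ from Lemma A.1. This adds at most $R\ell$ to the expected relative entropy and does not increase the expectation of $\mathcal D$. Update $H$ to
$$H'=H+\frac{|w|}J\sum_j\operatorname{Cov}q_j .$$

There are three contributions to $\mathbb E\|H'-\widetilde H\|_1/|w|$:

- Sampling contributes at most $\sqrt{d/(JRL^5)}$, by Lemma A.1(c) and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_F$.
- Tilting contributes at most $2\sqrt{2RL^3/(RL^5)}$, by Lemma A.1(a).
- Void outputs contribute $O(1/L)$.

Hence $\mathbb E\|H'-\widetilde H\|_1=O(|w|/L)$.

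Let $w'$ be the next optimizer. Comparing it with zero, and using concavity of $\log\det$,
$$\log\det H'+\alpha_{i+1}|w'|\le\log\det\Big(H'+\sum w'_{\mathcal S}\Sigma_{\mathcal S}\Big)\le\log\det\widetilde H+\operatorname{tr}(\widetilde H^{-1}H')-d+\alpha_i|w'|.$$
The eigenvalues $x_k$ of $\widetilde H^{-1}H'$ are at least $e^{-2\ell}$, because $H'\succeq I$ and $I\preceq\widetilde H\preceq e^{2\ell}I$. By (1),
$$\frac{10^{-4}}\ell|w'|\le\sum_k(x_k-1-\log x_k)\le(1+2\ell)\|H'-\widetilde H\|_1 .$$
So $\mathbb E|w'|\le O(\ell^2/L)|w|\le e^{-3}|w|$. We declare failure if $|w|>1$ in iteration $\ell$. This has probability at most $10^4de^{-3\ell}$ per stage.

Otherwise $\widetilde H\preceq2H$, so $\operatorname{tr}(H^{-1}\Sigma_{\mathcal S})\le4\cdot10^{-4}<(1/8)^2/20$ for every $\mathcal S$. By Lemma A.2, a subset of a cell that is $1/8$-separated in $\|\cdot\|_{H^{-1}}$ has at most $\exp(2.5RL^5\ell)$ points. A maximal such subset splits the cell into parts of diameter at most $1/4$. Multiplying over the stages gives (b).

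Consider a piece that is followed by $k$ divisions by $4$. Its final weight is $4^{-k}|w|/J$, which we write as $10^4R\sigma_j^2$. Then $\sigma_j^2\le4^{-k}$. The final $H$ dominates $4^{-k}$ times the matrix at the start of that piece's stage. So (a) follows by contraction. There are at most $2\ell^2$ calls to Lemma A.3, which gives (c), the number of pieces and the cost. ∎

### A.4 Errors That Are Hard to Detect

Run Lemma A.4 at every scale. Measure every piece and let $\omega_j$ be twice the result. Then
$$1/R\le f(q_j)\le\omega_j\le\min\{2,4f(q_j)\}.$$
These measurements take $dL^{O(1)}$ pulls in expectation. Let $\Theta'$ be the convex set of $\theta'\in\Theta$ with $\theta'(q_j)\le\omega_j$ for all pieces. It contains the true parameter.

Fix a scale $R$ and a prediction $\bar\theta\in\Theta'$. On piece $j$ put $\omega(a)=\bar\theta(a)+\omega_j$. With $\kappa=L^{-3}$, define the convex set
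$$\mathcal O=\Big\{\Delta\in\Theta'-\bar\theta:\ R\sum_j\mathbb E_{q_j}\frac{\omega(a)\Delta(a)^2}{2\omega(a)+\Delta(a)}\le\kappa\Big\}.$$
The denominator is positive because means are nonnegative.

**Lemma A.5.** *For every $\nu\ge1/L$, the set $\mathcal O$ has a $\nu$-net of size at most $e^{R/\nu^2}$ in the norm $\|\cdot\|_H$.*

*Proof.* Use coordinates in which $H=I$. It suffices to show that every $\nu$-separated $\mathcal S\subset\mathcal O$ of diameter at most $4\nu$ has $\log|\mathcal S|\le R/(2\nu^2)$. The lemma then follows by refining nets through the radii $\dots,4\nu,2\nu,\nu$.

**Setup.** Assume $|\mathcal S|\ge2$ and put $r=\log|\mathcal S|/(4\ell)$. Lemmas A.1 and A.2 give a random $\Delta\in\mathcal S$ such that $\Delta/(8\nu)$ is $r$-stable and $\Sigma=\operatorname{Cov}\Delta$ has trace in $[\nu^2/20,16\nu^2]$. Write $\Delta=\bar\Delta+\widetilde\Delta$, where $\bar\Delta=\mathbb E\Delta\in\mathcal O$. With $s^2=32\nu^2/r$, Lemma A.1(c) gives
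$$\Sigma\preceq s^2I,\qquad\operatorname{Var}(\widetilde\Delta^\top M\widetilde\Delta)\le4s^2\operatorname{tr}(\Sigma M^2).\tag{5}$$

On piece $j$, let $\bar a_j$ be the mean arm. Put $b=\sigma_j(a-\bar a_j)$, $B_j=\mathbb E_{q_j}bb^\top$ and $\chi=\sigma_j/\omega\le R$. The vector $b$ is $R$-stable, and $R\sum_jB_j\preceq I$. Write
$$\langle\cdot\rangle=R\sum_j\mathbb E_{a\sim q_j}\mathbb E_\Delta[\cdot],\qquad D=\widetilde\Delta(b),\qquad\tau=\langle D^2\rangle .$$
The term $16^{1-\ell}I$ of $H$ contributes at most $16^{1-\ell}d\le e^{-\ell}$ to $\|\widetilde\Delta\|_H^2$. So $\tau\le\operatorname{tr}\Sigma\le e^{-\ell}+10^4\tau$, and $\tau$ is of order $\nu^2$.

We have $\Delta(a)=\bar\Delta(a)+\widetilde\Delta(\bar a_j)+D/\sigma_j$. Hence $\tau=\langle\sigma_jD\Delta(a)\rangle$. Put $g=(\bar\Delta/\omega)\mathbf 1\{\bar\Delta>\omega\}$. Cauchy–Schwarz and $\widetilde\Delta(\bar a_j)\le\omega_j$ give
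$$\tau^2\le\kappa\big\langle\sigma_j^2D^2(2+\Delta(a)/\omega)\big\rangle\le\kappa\big(4\tau+\langle gD^2\rangle+\langle\chi D^3\rangle\big).\tag{6}$$
The third moment in (6) carries no absolute value. This is where nonnegativity helps.

**The term $\langle gD^2\rangle$.** We have $0\le g\le R$, and $g(q_j)\le1$ because $\bar\theta+\bar\Delta\in\Theta'$. Also $\langle g\rangle\le3R^2\kappa$, because $\omega^2g/3\le\omega\bar\Delta^2/(2\omega+\bar\Delta)$.

Let $Q=b^\top\Sigma b=\mathbb E_\Delta D^2$ and $Y=R(Q-2\mathbb E_{q_j}Q)/s^2$. Lemma A.1(b) with $M=\Sigma/s^2$ gives $\mathbb E_{q_j}e^Y\le1$. Since $gY\le Lg+Re^{Y-L}$ and there are at most $\kappa e^L$ pieces,
$$\langle gD^2\rangle\le2\tau+4Ls^2R\kappa.\tag{7}$$

**The term $\langle\chi D^3\rangle$.** Use an eigenbasis of $\Sigma$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_d$. Let $\Psi=\mathbb E\widetilde\Delta^{\otimes3}$, and let $\Psi_k$ be the matrix $(\Psi_{kim})_{i,m\ge k}$ padded with zeros. By (5),
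$$\|\Psi_k\|_F^2=\mathbb E\big[\widetilde\Delta_k\cdot\widetilde\Delta^\top\Psi_k\widetilde\Delta\big]\le\sqrt{\gamma_k}\cdot2s\sqrt{\gamma_k}\,\|\Psi_k\|_F.$$
Grouping monomials by their smallest index gives
$$\Psi(x,x,x)=\sum_kx_k\,x^\top M_kx,\qquad\|M_k\|_F\le3\|\Psi_k\|_F\le6s\gamma_k,$$
with $M_k$ symmetric. Let $u_j=\mathbb E_{q_j}[\chi b]$. Differentiating the identity in the direction $u_j$ gives $3\Psi(u_j,x,x)=\sum_k(u_{j,k}\,x^\top M_kx+2x_k\,x^\top M_ku_j)$. Therefore
$$\mathbb E_{q_j}[\chi\Psi(b,b,b)]=\sum_k\mathbb E_{q_j}\big[\chi b_k(b^\top M_kb-\operatorname{tr}M_kB_j)\big]-2\sum_k(B_jM_ku_j)_k+3\,\mathbb E_{q_j}\Psi(u_j,b,b).$$
Apply $R\sum_j$ to the three terms.

- In the first, each $k$ contributes at most $\sqrt{2R}\,\|M_k\|_F$. This uses Cauchy–Schwarz, $\chi\le R$, Lemma A.1(c) and $R\sum_jB_j\preceq I$.
- In the second, each $k$ contributes at most $\sqrt{2R}\,\|M_k\|_F$. This uses Cauchy–Schwarz, $B_j^2\preceq B_j/(2R)$ and $u_ju_j^\top\preceq R^2B_j$.
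- The third equals $3\langle\widetilde\Delta(u_j)D^2\rangle\le9\tau$. Indeed, $\widetilde\Delta$ is a difference of two elements of $\Theta'$, so $|\widetilde\Delta(u_j)|\le\mathbb E_{q_j}|\widetilde\Delta(a-\bar a_j)|/\omega_j\le3$.

Thus $\langle\chi D^3\rangle\le9\tau+17s\sqrt R\operatorname{tr}\Sigma$.

**Combining.** With (6) and (7),
$$\nu^4=O\big(\kappa\nu^2+\kappa s\sqrt R\,\nu^2+L\kappa^2s^2R\big).$$
The first term is negligible because $\nu^2\ge L\kappa$. Hence $\nu^4=O(L\kappa^2s^2R)$, that is, $r=O(L\kappa^2R/\nu^2)$. So $\log|\mathcal S|=4\ell r\le R/(2\nu^2)$. ∎

### A.5 Estimation Under a Prior

**Lemma A.6.** *There is $B=dL^{O(1)}$ such that, for every finitely supported prior on $\Theta$, some procedure has cost at most $B$ and sup-norm error at most $1/400$ with probability at least $0.9$.*

*Proof.* Build and measure the pieces as above. Then perform $n=d^2L^{O(1)}$ steps, with the exponent fixed below. Let $\bar\theta_t\in\Theta'$ be the posterior mean before step $t$. It defines $\omega$ and a set $\mathcal O_t$ at each scale. In step $t$ we do at most one of the following.

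- With probability $1/(2d)$, pull an arm drawn from $\pi_0$.
- Choose each piece $j$ of each scale $R$ with probability $R^2/(d^2L)$. Draw $a\sim q_j$ and pull it with probability $\omega(a)/3$.

The choice probabilities sum to at most $1/(2d)+8\ell^2/L\le1$. The output is $\frac1n\sum_t\bar\theta_t$.

**Cost.** Let $m=f(q_j)$ and $G=(\sqrt f-\sqrt m)^2$, so that $G(q_j)\le2\mathcal D(q_j)$. We have $\omega_j\le4m\le8f+8G$. Also $\theta\le2\omega_j+2G$, so $\bar\theta_t\le2\omega_j+2\,\mathbb E[G\mid\text{past}]$. Using $f\psi(\theta)\le2\epsilon$ and $\psi\le1$, the expected cost of a step is at most
$$\frac1{2d}+\sum_R\frac{R^2}{d^2L}\,\mathbb E\sum_jO\big(\epsilon+\mathcal D(q_j)\big)\le\frac{L^{O(1)}}d,$$
by Lemma A.4. The total expected cost is $dL^{O(1)}$. Take $B$ to be twenty times this bound.

**Proxies.** For each arm $a$ and each scale, we construct vectors $z_t$ such that
$$|\Delta(a-z_t)|\le\ell/L\qquad\text{for all }\Delta\in\mathcal O_t.\tag{8}$$
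They are used only in the analysis. Work in coordinates with $H=I$, and let $\nu_i=2^i/L$.

By Lemma A.5, $\mathcal O_t$ has a one-point net at any radius $\nu$ with $\nu^2>2R$. It also contains $0$. Link each point of the $\nu_i$-net to a nearest point of the next net, and link the last net with $\nu_i^2\le2R$ to $0$. This gives fewer than $\ell$ sets of links $\mathcal K_{i,t}$. The set $\mathcal K_{i,t}$ has at most $e^{R/\nu_i^2}$ vectors, each of norm at most $4\nu_i$. Every $\Delta\in\mathcal O_t$ is a sum of one link from each set and a remainder of norm at most $1/L$. Choose and enumerate these sets by a fixed rule applied to the past.

Start $z$ at a designated arm in the cell of $a$, so that $|a-z|\le1/2$. At step $t$, as long as some $k\in\pm\mathcal K_{i,t}$ has $\langle k,a-z\rangle>1/L$, replace $z$ by $z+k/(16L\nu_i^2)$. Call the result $z_t$. It satisfies (8).

Each update lowers $|a-z|^2$ by at least $1/(16L^2\nu_i^2)$. So $\sum\nu_i^{-2}\le4L^2$ over all updates in all steps, and there are at most $8RL^2$ updates. If $n\le e^L$, the time, level, sign and index of an update take $R/\nu_i^2+O(L)$ nats to specify. Together with the cell, the whole sequence $(z_t)$ is determined by the history and a description of length $RL^{O(1)}$.

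Add two artificial scales. The bottom one has $R=1$, $z_t=0$ and $\mathcal O_t=\{|\Delta|\le1/L\}$ in the coordinates of Section A.1. The top one has $R=d$, $z_t=a$ and $\mathcal O_t=\mathbb R^d$. Both satisfy (8) and the description bound. There are now at most $2\ell$ scales, and consecutive ones differ by a factor at most $2L^8$.

**Detection.** For $\Delta\in\Theta'-\bar\theta_t$, let $1-h_t(\Delta)$ be the Hellinger affinity between the laws of step $t$ under $\bar\theta_t+\Delta$ and under $\bar\theta_t$. Then
$$h_t(\Delta)\ge\frac14\,\mathbb E\Big[\mathbf 1_{\rm pull}\frac{\Delta(a)^2}{2\bar\theta_t(a)+\Delta(a)}\Big],$$
with $0/0=0$. Hence, at every scale $R$,
$$\Delta\notin\mathcal O_t\ \Longrightarrow\ h_t(\Delta)\ge R/(d^2L^5).\tag{9}$$

Fix consecutive scales, the lower being $R$. A *script* consists of a description of a proxy sequence at each of the two scales, together with a value $y\in\mathbb Z/L$, $|y|\le e^L$, for each initial or updated proxy. This range suffices: $|\theta(z)|\le1$ at the artificial scales, and $|\theta(z)|\le1+\|\theta\|_H$ at the others. There are at most $\exp(RL^{C_0})$ scripts, where $C_0$ does not depend on $n\le e^L$.

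Fix a script. Let $K_t$ be the convex set of $\theta'\in\Theta'$ with $|\theta'(z)-y|\le1/L$ for all proxies created up to step $t$. These sets decrease, and $K_t$ is determined before step $t$. Let $m_t$ be its posterior mass at that time. Let $\bar\theta_t+\Delta_t\in K_t$ be the posterior mean conditioned on $K_t$, with $\Delta_t=0$ if $m_t=0$.

Bernoulli likelihoods are affine in the parameter. So step $t$ multiplies the mass of $K_t$ by the likelihood ratio of $\bar\theta_t+\Delta_t$ to $\bar\theta_t$. Setting $K_{n+1}=K_n$, it follows that $\sqrt{m_t}\exp\big(\sum_{t'<t}h_{t'}(\Delta_{t'})\big)$ is a supermartingale. Since $m_t\le\sqrt{m_t}$,
$$\Pr\Big(\theta\in K_n,\ \sum_{t\le n}h_t(\Delta_t)\ge u\Big)\le e^{-u}.$$

Take $u=RL^{C_0}+\ell$ and a union bound over all scripts and pairs of scales. Call a step *bad* for a script if $\Delta_t$ lies outside $\mathcal O_t$ at one of its two scales. By (9), except with probability $2\ell e^{-\ell}$, every script with $\theta\in K_n$ has at most $2d^2L^{C_0+5}$ bad steps. Set $n=d^2L^{C_0+6}$.

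**Chaining.** Take any arm $a$. For each pair of consecutive scales, use the script that describes its proxies $z_t,z_t'$ and their rounded true values. In a step that is not bad, (8) and the definition of $K_t$ give
$$|(\theta-\bar\theta_t)(z_t'-z_t)|\le4/L+|\Delta_t(z'_t-z_t)|\le3\ell/L.$$
The differences $z_t'-z_t$ sum to $a$. Hence $|(\theta-\bar\theta_t)(a)|\le6/\ell$ in all but a fraction $4\ell/L$ of the steps. The output has error at most $1/400$ on every arm.

The cost exceeds $B$ with probability at most $1/20$. All other failure probabilities sum to $O(\ell e^{-\ell})$. ∎

### A.6 Concluding the Proof of Proposition 4.1

**Removing the prior.** Let $\Theta_0$ be a finite sup-norm net of $\Theta$ with radius $1/(1000(d+1)B)$. For a prior on $\Theta_0$, round the output of Lemma A.6 to $\Theta_0$, which at most doubles the error. Stop after $(d+1)B$ pulls. This is harmless because every pull costs at least $1/(d+1)$.

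There are finitely many deterministic procedures of this form. By von Neumann's minimax theorem, one mixture of them succeeds with probability at least $0.9$ for every parameter in $\Theta_0$. Couple an arbitrary $\theta\in\Theta$ with its nearest net point. The same mixture then has error at most $1/100$ and cost at most $2B$ with probability at least $0.89$.

For compact $\mathcal A$, run this procedure on a Euclidean $1/(100\sqrt d)$-net that contains the support of $\pi_0$. Such a net has at most $e^{d\ell}$ points. The output is within Euclidean distance $\sqrt d$ of $\theta$, so the error on $\mathcal A$ is at most $1/50$.

**Audits.** After each pull, with probability $1/d$, pull the same arm $dL$ more times and record $\psi$ of the average reward. By the Chernoff bound, all records are within a factor $2$ of the audited arms' costs, except with probability $e^{-cL}$. Abort and return zero once the records sum to more than $40B/d$.

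When the records are accurate, the audited pulls have total cost at most $81B/d$. The audits themselves then cost at most $81BL$. Moreover,
$$\exp\Big(\frac1{2d}\sum_{\text{original pulls}}\psi-\sum_{\text{audited pulls}}\psi\Big)$$
is a supermartingale. So the original pulls cost at most $162B+2dL$, except with probability $e^{-L}$.

While the original cost is at most $2B$, the audited cost has expectation at most $2B/d$. An abort with accurate records requires it to exceed $20B/d$, which has probability at most $0.1$. The audited procedure is therefore accurate with probability at least $3/4$.

The procedure `Estimate` repeats this $2L+1$ times and returns the pointwise median. Its cost is $dL^{O(1)}$ and its error is at most $1/50$, except with probability $O(L)e^{-cL}\le e^{-4\ell}$. ∎

## B Proof of Theorem 5.1

**The good event.** Suppose $\mu^\star\le U$. A block has $\bar X>2U$ with probability at most $e^{-L/3}$. Any block completed within the horizon has $U\ge1/T$, so its bit has mean within $Te^{-L/3}$ of $\theta^\star(a)/(2U)$. We may thus treat all bits as having exactly this mean, at a total probability cost of $T^2e^{-L/3}$.

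In iteration $i$ of Phase 2, the design matrix $V$ satisfies $\|a\|^2_{V^{-1}}\le1/(Ld4^i)$ on the remaining arms. The fixed-design least squares error is $O(\sqrt{d+\ell})$ in $\|\cdot\|_V$ with probability $1-e^{-4\ell}$ (Lattimore and Szepesvári, 2020, Chapter 20). All fitted values are then within $2^{-i}$ of the truth.

Let $E$ be the event that these bounds and Proposition 4.1 hold in all calls that start within the horizon. There are at most $T$ calls, so $\Pr(E)\ge1-\delta$, including the coupling error.

**Analysis of Phase 1.** On $E$ we have $|\widehat\mu-\theta^\star|\le0.04U$. If $U$ is halved, then $\mu^\star\le0.49U$, so the invariant $\mu^\star\le U$ persists. When Phase 1 ends, $\mu^\star\ge0.41U$. An optimal arm is kept, and every kept arm has mean at least $\mu^\star-0.16U>\mu^\star/2$.

A block on an arm with mean at most $x\mu^\star$ costs at least $1/(1+dx)$. Each call to `Estimate` therefore contains at most $d\ell^C(1+dx)$ such blocks, each of at most $2L/U$ rounds. Summing over the dyadic values $U\ge\mu^\star$, Phase 1 contributes at most $4L\ell^C(d+d^2x)/\mu^\star$ to $N_T(x)$.

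**Analysis of Phase 2.** This phase contributes nothing if $x\le1/2$. On $E$ an optimal arm always survives, and the arms played in iteration $i$ have gap at most $2^{4-i}U\le40\cdot2^{-i}\mu^\star$. Only iterations with $2^i\le40/(1-x)$ can contribute. They last $O\big(L^2d^2/(\mu^\star(1-x)^2)\big)$ rounds in total. Since $d^2\le2d^2x$ for $x>1/2$, the theorem follows. ∎

## C Proofs of Theorem 5.2 and Corollary 5.4

Let $z=\frac1T\sum_t\phi_p(\mu_t/\mu^\star)$. The $p$-mean of the trajectory is $\mu^\star(1-pz)^{1/p}$, read as $\mu^\star e^{-z}$ at $p=0$. This is convex in $z$, so it is at least $\mu^\star(1-z)$. Hence
$$\widehat{\mathrm R}_T^p\le\mu^\star z=\frac{\mu^\star}T\int_\lambda^1N_T(u)\,u^{p-1}du .$$
By Theorem 5.1, the range $u\le1/2$ contributes at most $4\ell^C(d\phi_p(\lambda)+d^2\phi_{p+1}(\lambda))/T$. For $u>1/2$, use $u^{p-1}\le2^{1-p}$ and $\int_0^\infty\min\{T,A/y^2\}dy=2\sqrt{AT}$ with $A=2\ell^Cd^2/\mu^\star$. This gives the remaining term. The expected bound follows because regret never exceeds $1$.

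For the corollary, first let $p\ge-1$. Splitting the integral at $1/d$ gives
$$d^2\phi_{p+1}(\lambda)\le d\phi_p(\lambda)+d^2\log d.$$
If instead $p<-1$ and $\lambda\le1/d$, then
$$d^2\phi_{p+1}(\lambda)\le\frac{d\lambda^p}{|p|-1}\le C_p\,d\phi_p(\lambda).$$
Finally, $d^2/T\le d/\sqrt T$ when $T\ge d^2$, and the trivial bound $1$ suffices otherwise. ∎

## D Proof of Theorem 5.3

**Worthless pulls.** Let $\mathcal A$ be the standard basis. A uniformly random arm has Bernoulli$(\mu^\star)$ rewards, and the others have reward zero. Put $n=\min\{T,\lfloor d/(8\mu^\star)\rfloor\}$ and feed the algorithm zeros for $n$ rounds. It pulls the good arm $n/d$ times in expectation. So the real run differs from this one with probability at most $n\mu^\star/d\le1/8$. In the all-zero run, the good arm is pulled more than $n/2$ times with probability at most $2/d\le1/4$. Averaging over the good arm proves part 1.

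**The floor term.** On the same arms, give a uniformly random arm the deterministic reward $1$, and the others the deterministic reward $\lambda$. With probability at least $1/2$, the first $n=\min\{T,\lfloor d/2\rfloor\}$ pulls miss the good arm. The regret is then at least
$$1-(1-pz)^{1/p}\ge c_p\min\{1,z\},\qquad z=n\phi_p(\lambda)/T.$$
Since $\phi_p(\lambda)\ge1/2$, this is of order $\min\{1,d\phi_p(\lambda)/T\}$.

**The statistical term.** This is the usual hypercube argument. Let $\mathcal A=\{1\}\times\{\pm1\}^{d-1}$, $k=\min\{d-1,\lfloor\sqrt T\rfloor\}$ and $\varepsilon=1/(8\sqrt T)$. Use Bernoulli rewards with $\theta^\star=(1/2,\varepsilon\xi,0)$, where $\xi\in\{\pm1\}^k$ is uniform. All means lie in $[3/8,5/8]$, so the floor condition holds.

Flipping one sign changes the law of the history by relative entropy at most $18T\varepsilon^2$, hence by total variation less than $1/2$. In each round, each of the $k$ signs is therefore played wrongly with probability at least $1/4$, at a loss of $2\varepsilon$. The expected average regret is at least $k/(16\sqrt T)\ge\frac1{32}\min\{1,d/\sqrt T\}$. A $p$-mean with $p\le1$ is at most the arithmetic mean, so $\widetilde{\mathrm R}^p_T$ is at least as large.

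Taking the worse of the last two constructions proves part 2. ∎
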